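# On the Performance Limits of Nonlinear Scalar Coding Over MISO Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scalar coding over the open-loop complex multiple-input single-output channel is studied without assuming linear pre/post processing. The modulation may be any randomized map, of any block length, that depends on neither the channel nor the SNR. The rate is that of a Gaussian code with nearest-neighbor decoding. It is shown that the worst-case gap to the white-input mutual information can be made arbitrarily small if and only if there are $M\le2$ antennas. With at most one complex code symbol per channel use, the loss exceeds 0.14 dB for $M\ge3$ and 0.22 dB for $M\ge6$. The main step shows that every scheme attaining the minimum energy per bit is matched at all SNRs by a linear one. Without that condition, nonlinearity helps. The 0.39-bit bound of randomly beamformed Alamouti modulation is strictly, though slightly, improved. At symbol rate one and $M\ge3$, the high-SNR gap can be made arbitrarily small exactly when a low-SNR power loss by a factor of at least $M/2$ is accepted.

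## I. Introduction

A transmitter with $M$ antennas and no channel knowledge communicates with a single-antenna receiver that knows the channel. This multiple-input single-output (MISO) channel is held fixed, and over $T$ uses its output is

$$Y_\rho=\sqrt\rho\,Xu+Z .\tag{1}$$

Here $X\in\mathbb C^{T\times M}$ is the input, the unit vector $u\in\mathbb C^M$ is the channel direction, and $\rho$ is the received SNR. We identify $\mathbb C^T$ with $\mathbb R^N$, $N=2T$, take $Z$ standard Gaussian in $\mathbb R^N$, and require $E\|X\|^2\le MN$. Matrix norms are Frobenius norms, except that $\|\cdot\|_1$ is the trace norm. Logarithms are natural. The white-input (WI) mutual information is

$$I_{\rm OPT}(\rho)=\log(1+\rho).$$

In scalar coding, a front end turns (1) into a scalar channel, over which an ordinary code is used. For $M=2$, Alamouti modulation [1] does this without loss. For general $M$, Narula, Trott and Wornell [2] bounded the loss by 0.833 bits using randomized beamforming. Domanovitz and Erez [3], and also Wu, Ma and So [4], lowered the bound to 0.39 bits by combining the two techniques.

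These are achievability results, and they leave open whether separating coding from modulation must cost anything. The classical negative results [5]–[7] concern exact orthogonal designs. They do not apply to a front end that quantizes, reduces modulo a lattice, or becomes lossless only as its block length grows. We are not aware of an earlier converse for such front ends. Indeed, they *can* be lossless at any one prescribed SNR: quantize the code symbols and protect the index with a compound-channel code. Moreover, over real channels lossless linear front ends exist for every $M$ [5]. A converse must therefore use both the uncertainty in the SNR and the complex structure of the channel.

We prove such a converse, and identify a sense in which nonlinearity is useful. For the rate defined in Section II, the results are as follows.

1. A scheme that attains the minimum energy per bit is matched at every SNR by a linear scheme (Theorem 1).
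2. For $M\ge3$, the worst-case gap of every scheme is at least a positive absolute constant. At symbol rate at most one, no scheme is lossless even at two SNRs (Theorem 2), and the SNR loss exceeds 0.14 dB (Theorem 3).
3. No scheme reproduces the rate of an orthogonal design with symbol rate above $\frac12+\frac1M$. This is exact for even $M$ (Theorem 4).
4. A nonlinear scheme strictly improves on the 0.39-bit bound. At symbol rate at most one and $M\ge3$, the high-SNR gap can be made arbitrarily small if and only if the required low-SNR efficiency is at most $2/M$ (Theorem 5).

Section II defines the class of schemes, and Section III collects known results. Section IV contains the converses and Section V the nonlinear scheme. Section VI concludes. The lemmas are proved in the Appendix.

## II. Scalar Coding

A *front end* is a measurable map $X=f(S,\omega)$ satisfying the power constraint. The vector $S\sim\mathcal N(0,I_n)$ holds $n$ real code symbols. The variable $\omega$ is independent of $S$ and known at both ends. The map does not depend on $u$ or $\rho$. Its *symbol rate* is $n/N$. It is *linear* if $f(\cdot,\omega)$ is linear over the reals, as are all the schemes in [3].

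The receiver forms the conditional mean of each symbol, with error

$$D_k=E\big[(S_k-E[S_k\mid Y_\rho,\omega])^2\,\big|\,\omega\big].$$

The scalar channel of symbol $k$ then has unbiased SNR $1/D_k-1$. The *rate* of the front end, per channel use, is

$$R(\rho,u)=\frac1N\,E\sum_{k=1}^n\log\frac1{D_k}.\tag{2}$$

This is the rate of an interleaved Gaussian code under nearest-neighbor decoding, with weights determined by the channel and $\omega$ (cf. [8]). For linear front ends it is the ergodic mutual information used in [3]. The unrestricted mutual information of the scalar channel would not be meaningful here, since the digits of one real symbol can hold an entire input vector. As in [3], the decoder does not feed decisions back to the front end, so layered schemes such as [9] are outside the model.

A *scheme* is a sequence of front ends, indexed by $j$, with arbitrary $n$ and $T$. A single front end is a constant sequence. The rate and the gap of a scheme are

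$$R(\rho)=\inf_u\liminf_{j\to\infty}R_j(\rho,u),\qquad \Delta(\rho)=I_{\rm OPT}(\rho)-R(\rho).$$

The scheme is *lossless at* $\rho>0$ if $\Delta(\rho)=0$. Its *SNR loss* is the least $L$ such that $R(\rho)\ge\log(1+\rho/L)$ for all $\rho$. In particular $\Delta(\rho)\le\log L$. Its low-SNR *efficiency* is

$$\eta=\liminf_{\rho\to0}R(\rho)/\rho\in[0,1].$$

Thus $\eta=1$ means that the minimum energy per bit is attained.

Two reductions are made in all converse arguments, and neither lowers $R(\rho)$. First, as in [2], [3], we replace $X$ by $XB$, where $B$ is a Haar unitary matrix appended to $\omega$. The front end is then *isotropic*: its rate $R_j(\rho)$ is the average of the former rate over $u$. Deleting columns of an isotropic front end gives a front end for fewer antennas with the same rate, so a converse for $M$ antennas also holds for more.

Second, write

$$\mathsf I(\,\cdot\,;\,\cdot\mid\cdot\,)=\tfrac1T\,I(\,\cdot\,;\,\cdot\mid\cdot\,,\omega),\qquad \phi_j(\rho)=\mathsf I(S;Y_\rho).$$

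Then $R_j\le\phi_j\le I_{\rm OPT}$. The functions $\phi_j$ are concave and 1-Lipschitz, and we pass to a subsequence along which they converge pointwise to some $\phi$.

## III. Review of Known Results

### A. Orthogonal designs

An orthogonal design of symbol rate $r$ has $R(\rho)=r\log(1+\rho/r)$. For $M=2m$ or $M=2m-1$, Liang [6] constructed designs with $r=(m+1)/(2m)$ and proved them optimal among designs without linear processing. For designs with linear processing, Wang and Xia [7] proved $r\le3/4$ when $M\ge3$ and conjectured Liang's value.

### B. Randomly beamformed Alamouti modulation

This scheme, called IR-BF-A in [3], sends Alamouti blocks on two random orthogonal beams. For $M\ge3$, the fraction $\beta$ of the channel energy in these beams has the $\mathrm{Beta}(2,M-2)$ law. Put

$$\Gamma=\frac{M\beta}{2},\qquad \Gamma'=\frac{M(1-\beta)}{M-2}.$$

Both have mean one. The rate is $I_A(\rho)=E\log(1+\rho\Gamma)$. Strict convexity of $z\mapsto\log(1+\rho e^z)$ gives

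$$I_A(\rho)>\log(1+\rho/L_M),\qquad L_M=e^{-E\log\Gamma},\tag{3}$$

and the difference vanishes as $\rho\to\infty$. The SNR loss $L_M$ increases from 0.41 dB at $M=3$ to $2e^{\gamma-1}$, where $\gamma$ is Euler's constant. This limit is 1.17 dB, or 0.39 bits.

### C. Estimation and coding tools

**Proposition 1.** *Let $x\in\mathbb R^d$ and $\xi$ be square-integrable random vectors, and let $O$ be any random element. Let $x_t=tx+b_t$, where $b$ is an independent standard Brownian motion. Then:*

*(a) $I(x;x_t\mid O)=\frac12\int_0^t\operatorname{mmse}(x\mid O,x_{t'})\,dt'$, which is concave in $t$.*

*(b) $\operatorname{mmse}(\xi\mid O)-\operatorname{mmse}(\xi\mid O,x_t)=\int_0^tE\|\operatorname{Cov}(\xi,x\mid O,x_{t'})\|^2dt'$.*

*(c) $\exp\big(\frac2dI(x;x_t\mid O)\big)$ is concave in $t$.*

Here $x_t$ is an observation of $x$ at SNR $t$. Part (a) is the I-MMSE relation [10]. Part (b) is the Itô isometry for the innovations representation of the conditional mean [11, Ch. 8]. Part (c) is the entropy power inequality, applied conditionally on $O$ and an earlier observation to $\sqrt\lambda(\sqrt\delta\,x+Z_1)+\sqrt{1-\lambda}\,Z_2$.

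**Proposition 2** (Poisson matching [12, Lemma 2]). *Fix a joint law of $(S,\mathsf C,Y)$ for which the information densities $\imath(\mathsf C;S)$ and $\imath(\mathsf C;Y)$ exist. Using common randomness independent of $S$, an encoder can generate $\mathsf C$ from $S$ with exactly the prescribed law. If $Y$ is then drawn given $(S,\mathsf C)$, a decoder recovers $\mathsf C$ from $Y$ with error probability at most $E\min\{1,e^{\imath(\mathsf C;S)-\imath(\mathsf C;Y)}\}$.*

## IV. Limits of Arbitrary Front Ends

### A. Reduction to linear modulation

We introduce two auxiliary observations of the kind in Proposition 1, with independent noises. The first, $V_s$, observes $S$ at SNR $s$. The second, $W_t$, observes the whole matrix $X$ at SNR $t$. Note that $\mathsf I(S;W_t)\le Mt$. Noisy copies of the source were used in converses by Ozarow [13] and by Reznic, Feder and Zamir [14]. Conditioning on a weak Gaussian observation in order to control a covariance is the idea of stochastic localization [15], [16].

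Say that a scheme satisfies condition $(\mathrm C_\eta)$ if, for every $s>0$,

$$\liminf_{t\to0}\ \liminf_{j\to\infty}\ \frac{\mathsf I(Y_t;V_s)}t\ \ge\ \frac{\eta s}{1+s}.$$

**Lemma 1.** *(a) A scheme of efficiency $\eta$ satisfies $(\mathrm C_\eta)$. (b) A scheme of symbol rate at most one that is lossless at two distinct SNRs satisfies $(\mathrm C_1)$.*

**Lemma 2.** *Assume $(\mathrm C_\eta)$ and let $0<\epsilon<1$. For every large $j$ there are $s,t\le\epsilon$ and a real-linear map $F:\mathbb R^n\to\mathbb C^{T\times M}$, determined by $U=(\omega,V_s,W_t)$, such that $E\|F\|^2\le MN$ and*

$$E\|X'-FS'\|^2\le E\|X'\|^2-(\eta-\epsilon)MN,\tag{4}$$

*where $X'=X-E[X\mid U]$ and $S'=S-E[S\mid U]$.*

In words, once weak side information is revealed, a fraction of almost $\eta$ of the power is linear in the code symbols.

**Theorem 1.** *Suppose that a scheme has efficiency one, or that it has symbol rate at most one and is lossless at two distinct SNRs. Then there is a linear scheme whose rate is at least as large at every SNR. Its dimensions $(n,T)$ are those of a subsequence of the given scheme.*

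*Proof.* By Lemma 1, Lemma 2 applies with $\eta=1$. Fix $\rho$ and $u$, and let $\mathbb P$ be the law of $(U,S,Y)$, where $Y=Y_\rho$. Define a second law $\mathbb Q$ as follows. The law of $U$ is unchanged. Given $U$, the vector $S$ has its conditional law given $V_s$ alone, which is Gaussian with covariance $I/(1+s)$. The channel input is $a+FS$, where $a=E_{\mathbb P}[X-FS\mid U]$. By (4),

$$D(\mathbb P\|\mathbb Q)=I(S;W_t\mid V_s,\omega)+\tfrac\rho2E\|(X'-FS')u\|^2\le TM(1+\rho)\epsilon .$$

Fix $\mathcal A\subset\{1,\dots,n\}$. Let $\imath$ be the information density of $S_{\mathcal A}$ and $Y$ given $U$ under $\mathbb Q$, and let $J_{\mathcal A}(U)$ be its conditional mean. Since mutual information is the least divergence from a product law,

$$I_{\mathbb P}(S_{\mathcal A};Y\mid U)\le D(\mathbb P\|\mathbb Q)+E_{\mathbb P}\,\imath .$$

Under $\mathbb Q$ and given $U$, we have $\imath-J_{\mathcal A}=\frac12\sum_l c_l(\xi_l^2-\zeta_l^2)$. Here the $\xi_l,\zeta_l$ are independent standard Gaussians, and the $c_l\in[0,1]$ are the canonical correlations, of which there are at most $N$. Hence $\log E_{\mathbb Q}e^{\lambda(\imath-J_{\mathcal A})}\le-T\log(1-\lambda^2)$. The Donsker–Varadhan inequality with $\lambda=\sqrt\epsilon$ now gives

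$$\mathsf I(S_{\mathcal A};Y\mid U)\le\tfrac1TEJ_{\mathcal A}+O(\sqrt\epsilon),\tag{5}$$

with a constant depending only on $M$ and $\rho$.

Let $\mathcal A$ contain each index independently with probability $p=\epsilon^{1/4}$. Apply the Gaussian rate-distortion bound, and then inequality (12) of the Appendix to $S_{\mathcal A}$. The remaining coordinates of $V_s$ are independent of $S_{\mathcal A}$ and its observation, so conditioning on them does not decrease the information. Thus

$$pR_j(\rho)\le E_{\mathcal A}\mathsf I(S_{\mathcal A};Y)\le(1+\epsilon)\big[M\epsilon+E_{\mathcal A}\mathsf I(S_{\mathcal A};Y\mid U)\big].\tag{6}$$

Under $\mathbb Q$ the symbols are independent given $U$, so

$$EJ_{\mathcal A}\le E_{\mathcal A}\sum_{k\in\mathcal A}I_{\mathbb Q}(S_k;Y\mid S_{\mathcal A\setminus k},U)=\frac p{1-p}\,E_{\mathcal A}\sum_{k\notin\mathcal A}I_{\mathbb Q}(S_k;Y\mid S_{\mathcal A},U).$$

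The last expectation is $T$ times the rate $R^{\rm lin}(\rho,u)$ of a linear front end. Its common randomness is an independent copy of $(U,\mathcal A)$, and its map is $F/\sqrt{1+s}$ with the columns in $\mathcal A$ set to zero. It satisfies the power constraint and does not depend on $\rho$ or $u$. By (5) and (6),

$$R_j(\rho)\le\frac{1+\epsilon}{1-p}R^{\rm lin}(\rho,u)+O(\epsilon^{1/4}).$$

Let $\epsilon\to0$ and $j\to\infty$. ∎

### B. The gap to the WI mutual information

For $0<p<1$ and $z\ge0$, define the increasing function

$$g_p(z)=\frac1{M-p}\Big[z-\frac{\log(1+\kappa z)}\kappa\Big],\qquad\kappa=\frac{M-p}{(M+1)p(1-p)}.$$

It is positive for $z>0$. The complex structure of the channel enters through the next lemma.

**Lemma 3.** *Let $U$ include $\omega$, with $(S,U)$ independent of the channel noise. Let $\Pi$ be the orthogonal projection onto a complex subspace of $\mathbb C^{T\times M}$ determined by $U$. Suppose that $E\operatorname{rank}\Pi\le pMT$ and $E\|\Pi(X-E[X\mid U])\|^2\ge\eta MN$, where $\eta>p$. Then, on average over uniform $u$,*

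$$\mathsf I(S;Y_\rho\mid U)\le\log(1+\rho)-g_p\Big(\frac{\rho(\eta-p)}{1+\rho}\Big).$$

**Lemma 4.** *For $M\ge3$, no linear scheme, of any symbol rate, is lossless at any SNR.*

**Theorem 2.** *Let $M\ge3$.*

*(a) For every $\rho_0>0$ there is $c=c(\rho_0)>0$ such that every scheme has $\sup_{\rho\le\rho_0}\Delta(\rho)\ge c$.*

*(b) For all $0<\rho_1<\rho_2$ there is $c=c(\rho_1,\rho_2)>0$ such that every scheme of symbol rate at most one has $\max\{\Delta(\rho_1),\Delta(\rho_2)\}\ge c$.*

*Proof.* It suffices to take $M=3$. If (a) fails, then for each $m$ some isotropic front end is within $1/m$ of $I_{\rm OPT}$ at the points $i\rho_0/m$, $1\le i\le m$. Rates are nondecreasing in $\rho$, so these front ends form a scheme that is lossless on $(0,\rho_0]$ and has efficiency one. If (b) fails, we obtain in the same way a scheme that is lossless at $\rho_1$ and $\rho_2$. In either case Theorem 1 contradicts Lemma 4. ∎

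Part (b) also has a source-coding form. For $M\le2$, uncoded transmission [17], [1] conveys a Gaussian source of matched bandwidth with the optimal distortion $1/(1+\rho)$ for all $\rho$ and $u$. For $M\ge3$, no joint source-channel code approaches this distortion in all directions at even two SNRs. Indeed, when $n=N$, the rate (2) is at least the logarithm of the reciprocal of the average distortion.

The constants in Theorem 2 come from a compactness argument. For the SNR loss we obtain explicit values.

**Theorem 3.** *A scheme of symbol rate at most one and efficiency $\eta>2/M$ satisfies*

$$\Delta(\rho)\ge g_{2/M}\Big(\frac\rho{1+\rho}\Big(\eta-\frac2M\Big)\Big)\quad\text{for all }\rho.\tag{7}$$

*Consequently, every scheme of symbol rate at most one has an SNR loss above 0.14 dB if $M\ge3$, and above 0.22 dB if $M\ge6$.*

*Proof.* Apply Lemmas 1 and 2, and let $\Pi$ project onto the complex span of the range of $F$. Its rank is at most $n\le2T$. Since $\|X'\|^2-\|\Pi X'\|^2\le\|X'-FS'\|^2$, inequality (4) gives $E\|\Pi X'\|^2\ge(\eta-\epsilon)MN$. By (12),

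$$R_j(\rho)\le(1+\epsilon)\big[M\epsilon+\mathsf I(S;Y_\rho\mid U)\big].$$

Lemma 3 with $p=2/M$ gives (7) as $\epsilon\to0$.

If $R(\rho)\ge\log(1+\rho/L)$ for all $\rho$, then $\eta\ge1/L$. For $L<M/2$, letting $\rho\to\infty$ in (7) yields $\log L\ge g_{2/M}(1/L-2/M)$. This fails for $M=3$ and $L=1.033$, where the two sides are $0.0325$ and $0.0340$. It also fails for $M=6$ and $L=1.052$, where they are $0.0507$ and $0.0518$. ∎

### C. The symbol rate of orthogonal designs

**Theorem 4.** *Suppose that a scheme of symbol rate at most $r$ has $R(\rho)\ge r\log(1+\rho/r)$ on some interval $(0,\rho_0]$. Then $r\le\frac12+\frac1M$. For even $M$ this bound is attained.*

Thus, for even $M$, Liang's rate cannot be exceeded by any front end, linear or not, exact or asymptotic.

We use the following notation here and in the Appendix. A complex-linear operator $P$ on $\mathbb C^{T\times M}$ has $T\times T$ blocks $P_{ab}$, indexed by antennas. Put $P(u)=\sum_{a,b}u_a\bar u_bP_{ab}$ and $\bar P=E_uP(u)$, with $u$ uniform. The fourth moments of $u$ give

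$$E_u\operatorname{tr}P(u)K(u)=\frac{\operatorname{tr}PK+M^2\operatorname{tr}\bar P\bar K}{M(M+1)}.\tag{8}$$

For a linear front end $X=\sum_kS_kF_k$, let $H$ be the complex matrix with columns $F_ku$, and let $G=\operatorname{Re}H^*H$. Then $E\operatorname{tr}G\le N$, and $D_k$ is the $k$th diagonal entry of $(I+\rho G)^{-1}$.

*Proof of Theorem 4.* The efficiency is one, so by Theorem 1 we may take the scheme to be linear. At $\rho=\rho_0$,

$$NR_j\le E\log\det(I+\rho G)\le n\log(1+\rho N/n).$$

The hypothesis forces $n/N\to r$ and, by strict concavity, $E\|rG-I\|_1=o(n)$. Fix a value of $\omega$ for which this holds on average over $u$.

Restrict $S$ to the span of the eigenvectors of $E_u[rG]$ with eigenvalue at most 2. This removes $o(n)$ dimensions. Summing $G$ over an orthonormal basis containing $u$ shows that $G\preceq M\,E_uG$, so now $rG\preceq2MI$. Therefore $E_u\operatorname{tr}(rG)$ and $E_u\|rG\|^2$ are both $n+o(n)$.

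We have $2\|G\|^2=\|HH^*\|^2+\|HH^{\mathsf T}\|^2$. Also $HH^*=K(u)$, where $K=\sum_k\operatorname{vec}(F_k)\operatorname{vec}(F_k)^*$ has rank at most $n$ and trace $M\,E_u\operatorname{tr}G$. By (8) and the Cauchy–Schwarz inequality,

$$2E_u\|G\|^2\ge\frac M{M+1}\Big(\frac1n+\frac1T\Big)(E_u\operatorname{tr}G)^2 .$$

In the limit this reads $2\ge\frac M{M+1}(1+2r)$, which is the claim. The designs of [6] attain it for even $M$. ∎

## V. Randomly Beamformed Alamouti With a Digital Layer

By Theorem 1, a nonlinear scheme can outperform the linear ones only by giving up some low-SNR efficiency. We now show that this trade is useful. The scheme applies hybrid digital-analog coding [18], [19], and uses the $M-2$ beams that IR-BF-A leaves idle.

Let $M\ge3$. Fix $\alpha,\nu,\mu>0$ with $\alpha+\nu<1$. For each real symbol put $A=\sqrt\alpha\,S+\sqrt\nu\,\tilde Z$, with $\tilde Z$ an independent standard Gaussian. Four such values form two complex symbols $A_1,A_2$, and we transmit

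$$\left[\ \sqrt{\frac M2}\begin{pmatrix}A_1&A_2\\-\bar A_2&\bar A_1\end{pmatrix}\quad\sqrt{\frac{M(1-\alpha-\nu)}{M-2}}\ \Xi\ \right]B .$$

Here $\Xi$ is an independent $2\times(M-2)$ matrix with standard Gaussian real and imaginary parts. The Haar matrix $B$ is drawn afresh for each pair of channel uses and is part of $\omega$. The power constraint holds with equality, and the symbol rate is one.

Over a long block, the word $\mathsf C=(\mu S-A,\ \Xi)$ is generated from $S$ by Proposition 2. The input is then a function of $(S,\omega)$. Define

$$\frac1d=1+\frac{(\mu-\sqrt\alpha)^2}\nu,\qquad J(\rho)=E\log\big(1+\rho[(\alpha+\nu)\Gamma+(1-\alpha-\nu)\Gamma']\big).$$

**Lemma 5.** *At every SNR, this scheme has rate at least*

$$R_{\rm a}(\rho)=J(\rho)-E\log\big(1+\rho[\nu\Gamma+(1-\alpha-\nu)\Gamma']\big).$$

*Its rate is also at least $R_{\rm d}(\rho)=E\log(1/d+\rho\mu^2\Gamma)$ whenever $R_{\rm d}(\rho)<J(\rho)$.*

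Let $\Delta_\infty(\eta)$ be the infimum of $\limsup_{\rho\to\infty}\Delta(\rho)$ over all schemes of symbol rate at most one and efficiency at least $\eta$.

**Theorem 5.** *Let $M\ge3$.*

*(a) Some scheme of symbol rate one has SNR loss at most $L_M/(1+\epsilon_0)$, where $\epsilon_0>0$ is an absolute constant.*

*(b) $\Delta_\infty(\eta)=0$ if and only if $\eta\le2/M$. For $2/M<\eta\le1$,*

$$g_{2/M}(\eta-2/M)\le\Delta_\infty(\eta)\le-E\log\big(\eta\Gamma+(1-\eta)\Gamma'\big).\tag{9}$$

*Both bounds are asymptotic to $\frac{(M\eta-2)^2}{4(M-2)(M+1)}$ as $\eta\downarrow2/M$.*

*Proof.* (a) As $M\to\infty$, $\Gamma'$ tends to 1 and $2\Gamma$ tends in law to a Gamma variable of shape 2. Adding this limit makes the set of values of $M$ compact. Throughout this set, $\Gamma'\le3$, $E\Gamma^2\le3/2$ and $E[\Gamma'/\Gamma]=2$. By Dini's theorem there is one $\rho_0$ such that, for all $M$,

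$$E\frac1{1+\rho_0\Gamma}<0.1,\qquad E\xi>0.8,\quad\text{where }\ \xi=\frac{\rho_0\Gamma'}{1+\rho_0\Gamma}-1 .$$

Take $\alpha=1-2\epsilon$, $\nu=\epsilon$ and $\mu^2=1+\epsilon/2$, with $\epsilon$ small. Then $1/d=1+\frac{25}{16}\epsilon+O(\epsilon^2)\le1+2\epsilon$. For $\rho\ge\rho_0$,

$$R_{\rm d}-I_A\le E\frac{2\epsilon+\epsilon\rho\Gamma/2}{1+\rho\Gamma}\le0.7\epsilon,\qquad J-I_A\ge E\log(1+\epsilon\xi)\ge0.8\epsilon-O(\epsilon^2).$$

The error term is uniform because $-1\le\xi\le3\rho_0$. So $R_{\rm d}<J$, and by (3),

$$R(\rho)\ge I_A(\mu^2\rho)\ge\log(1+\mu^2\rho/L_M).$$

For $\rho\le\rho_0$, consider $[I_A(\rho)-\log(1+\rho/L_M)]/\rho$. It is continuous in $(M,\rho)$ and positive, with value $1-1/L_M$ at $\rho=0$. It is therefore at least some $c>0$. Since $R_{\rm a}\ge I_A-3\epsilon\rho$, we again have $R(\rho)\ge\log(1+\mu^2\rho/L_M)$ once $3.5\epsilon\le c$. Take $\epsilon_0=\epsilon/2$.

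(b) The lower bound follows from (7). For $\eta=1$, IR-BF-A gives the upper bound. For $\eta<1$, take $\alpha=\max\{\eta,2/M\}$. The efficiency is at least $\lim_{\rho\to0}R_{\rm a}(\rho)/\rho=\alpha$. Choose $\mu$ so that $E\log(\mu^2\Gamma)$ is slightly below $E\log[(\alpha+\nu)\Gamma+(1-\alpha-\nu)\Gamma']$. Then $R_{\rm d}<J$ for all large $\rho$, and the limiting gap is at most $-E\log(\mu^2\Gamma)$. Letting $\nu\to0$ gives $\Delta_\infty(\eta)\le-E\log(\alpha\Gamma+(1-\alpha)\Gamma')$.

With $p=2/M$,

$$\alpha\Gamma+(1-\alpha)\Gamma'=1+\frac{(\alpha-p)(\beta-p)}{p(1-p)},\qquad\operatorname{Var}\beta=\frac{p(1-p)}{M+1}.$$

The upper bound thus vanishes at $\alpha=p$. Expanding both sides of (9) to second order gives the last claim. ∎

## VI. Conclusion

With three or more antennas, scalar coding with nearest-neighbor decoding incurs a loss that no SNR-independent front end can remove. Among schemes that attain the minimum energy per bit, linear modulation is as good as any. At symbol rate one, nonlinear modulation can make the high-SNR gap arbitrarily small, and the price is exactly a factor $M/2$ in power at low SNR.

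The optimal worst-case loss is not determined here. At symbol rate one and for many antennas, it lies above 0.22 dB and strictly below the limiting loss $2e^{\gamma-1}$ (1.17 dB) of IR-BF-A. The gain established in Theorem 5(a) is small, and the scheme contains a vector code, so we do not propose it as a practical replacement for IR-BF-A.

## VII. Appendix

### A. Three auxiliary facts

*First fact.* Let $V$ observe each $S_k$ at an SNR $s_k$ that may depend on $\omega$. The Gaussian maximum-entropy bound, and the bound $D_k/(1+s_kD_k)$ on the error in estimating $S_k$ from $(Y_\rho,V)$, give

$$\mathsf I(S;V\mid Y_\rho)\le\frac1NE\sum_k\log(1+s_kD_k),\qquad\mathsf I(S;Y_\rho,V)\ge\frac1NE\sum_k\log\Big(\frac1{D_k}+s_k\Big).\tag{10}$$

Since $\mathsf I(Y_\rho;V)=\mathsf I(S;V)-\mathsf I(S;V\mid Y_\rho)$, it follows that

$$\mathsf I(Y_\rho;V)\ge\frac1NE\sum_k\log\frac{1+s_k}{1+s_kD_k}.\tag{11}$$

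*Second fact.* Let $S$ be standard Gaussian, and let $(S,O)$ be independent of the noise in $V_s$. Then

$$I(S;O)\le(1+s)\,I(S;O\mid V_s),\tag{12}$$

$$\int_0^sE\Big\|\operatorname{Cov}(S\mid O,V_{s'})-\frac I{1+s'}\Big\|^2ds'\le2(1+s)\,I(S;O).\tag{13}$$

The first inequality is the known Gaussian strong data processing inequality [20]. To prove both, put $\delta(s)=n/(1+s)-\operatorname{mmse}(S\mid O,V_s)\ge0$ and $\psi(s)=(1+s)^2\delta(s)$. By Proposition 1(b), $\psi'(s)$ equals $(1+s)^2$ times the integrand in (13). So $\psi$ is nondecreasing, and $\psi(s)$ bounds the left side of (13). By Proposition 1(a), $\int_0^s\delta=2I(O;V_s)$ for every $s$. Consequently

$$2I(O;V_s)\le\frac{s\,\psi(s)}{1+s},\qquad\frac{\psi(s)}{1+s}\le\int_s^\infty\delta\le2I(S;O\mid V_s).$$

Both claims follow, since $I(S;O)=I(O;V_s)+I(S;O\mid V_s)$.

*Third fact.* For each $j$ and $t$, let $O_t$ be an observation of $(S,\omega)$ that does not involve the channel noise and has $\mathsf I(S;O_t)\le Mt$. Then

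$$\limsup_j\mathsf I(Y_t;O_t)=o(t)\quad\text{as }t\to0.\tag{14}$$

Indeed, for $a\ge1$, concavity gives $\mathsf I(S;Y_t\mid O_t)\ge\mathsf I(S;Y_{at}\mid O_t)/a\ge(\phi_j(at)-Mt)/a$. Hence

$$\limsup_j\frac{\mathsf I(Y_t;O_t)}t\le\frac{\phi(t)}t-\frac{\phi(at)}{at}+\frac Ma.$$

Since $\phi$ is concave, the first two terms have the same finite limit as $t\to0$. Now let $a\to\infty$.

### B. Proof of Lemma 1

(a) Work at SNR $t$, and put $q_k=1-D_k$. Let $O_t$ observe $S_k$ at SNR $1/D_k-1$, so that $\mathsf I(S;O_t)=R_j(t)\le t$. By (11) and (14),

$$\limsup_j\frac1NE\sum_k\log\frac1{1-q_k^2}=o(t).$$

Since $\log\frac1{1-q}\le\log\frac1{1-q^2}+q$, we obtain $\liminf_j\frac1NE\sum_kq_k\ge\eta t-o(t)$. Apply (11) again, with $s_k=s$, and use $\log\frac{1+s}{1+sD_k}\ge\frac{sq_k}{1+s}$.

(b) Adding unused symbols, assume $n=N$. Let the two SNRs be $\rho_1<\rho_2$, and let $D_k$ refer to $\rho_1$. For $V$ as in (10), the function $e(t)=\exp\mathsf I(S;Y_t,V)$ is concave by Proposition 1(c). The geometric mean $\operatorname{gm}(z)=\exp\big(\frac1NE\sum_k\log z_k\big)$ is superadditive. So (10) and losslessness give, as $j\to\infty$,

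$$e(\rho_1)\le(1+\rho_1)\operatorname{gm}(1+s_kD_k),\qquad e(\rho_2)\ge1+\rho_2+\operatorname{gm}(s_k)-o(1).\tag{15}$$

First take $s_k=1/D_k$, whose geometric mean tends to $1+\rho_1$. Extrapolating (15) to $t=0$ by concavity yields

$$\operatorname{gm}(1+1/D_k)=e(0)\le2+\rho_1+o(1).$$

This is asymptotic equality in Jensen's inequality for the strictly convex function $\log(1+e^z)$, at $z=\log(1/D_k)$. Hence $D_k\to1/(1+\rho_1)$ in probability over $\omega$ and uniform $k$.

Now take $s_k=s$. By bounded convergence, $e(\rho_1)\le1+\rho_1+s+o(1)$. Extrapolating again gives $e(t)\le1+t+s+o(1)$ for $t\le\rho_1$. On the same interval, concavity of $e^{\phi_j}$ gives $e^{\phi_j(t)}\ge1+t-o(1)$. Therefore

$$\mathsf I(Y_t;V_s)=\phi_j(t)+\log(1+s)-\log e(t)\ge\log\frac{(1+t)(1+s)}{1+t+s}-o(1),$$

which implies $(\mathrm C_1)$. ∎

### C. Proof of Lemma 2

Each column $W_t^a$ of $W_t$ is equivalent to a channel output at SNR $t$, in a coordinate direction. By the chain rule,

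$$\mathsf I(W_t;V_s)\ge\sum_{a=1}^M\big[\mathsf I(W_t^a;V_s)-\mathsf I(W_t^a;W_t^1,\dots,W_t^{a-1})\big].$$

The subtracted terms are $o(t)$ by (14). Put $\sigma=\epsilon/4$. By $(\mathrm C_\eta)$ and isotropy, there is $t_0\le\epsilon$ such that

$$\liminf_j\mathsf I(W_t;V_\sigma)>M\sigma t(\eta-2\sigma)\quad\text{for }0<t\le t_0.\tag{16}$$

Regard $X$ as a real vector. Given $U=(\omega,V_s,W_t)$, let $\Sigma_X$ and $\Sigma_S$ be the conditional covariances of $X$ and $S$, and let $C=\operatorname{Cov}(X,S\mid U)$. The matrix $\Sigma_S$ is invertible, because $S$ has a conditional density. Parts (a) and (b) of Proposition 1 give

$$N\,\mathsf I(W_t;V_\sigma)=\iint_{[0,t]\times[0,\sigma]}E\|C\|^2 .$$

Let $t_i=\sigma^{2i}t_0$, and consider the rectangles $[t_{i+1},t_i]\times[0,\sigma]$ for $0\le i<\lceil2/\sigma^3\rceil$. For large $j$, each of them satisfies

$$\iint E\|C\|^2\ge MN\sigma t_i(\eta-3\sigma),\qquad\iint E\|(\Sigma_S-I)_+\|^2\le2MNt_i^2 .\tag{17}$$

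The first bound uses (16) and $\mathsf I(W_{t_{i+1}};V_\sigma)\le M\sigma^2t_i$. The second uses (13) with $O=(\omega,W_t)$. By Proposition 1(b), $\int_0^\infty E\|\Sigma_X\|^2dt\le MN$ for every $s$. So one of the rectangles also satisfies

$$\iint E\|\Sigma_X\|^2\le\sigma^4MN/2 .\tag{18}$$

Let $\tilde\Sigma=I+(\Sigma_S-I)_+$. Since $0\preceq C\Sigma_S^{-1}C^{\mathsf T}\preceq\Sigma_X$,

$$\|C\|^2-\operatorname{tr}C\tilde\Sigma^{-1}C^{\mathsf T}=\operatorname{tr}\big[(\Sigma_S-I)_+\Sigma_S^{-1/2}C^{\mathsf T}C\Sigma_S^{-1/2}\big]\le\|(\Sigma_S-I)_+\|\,\|\Sigma_X\| .$$

By (17), (18) and the Cauchy–Schwarz inequality, the expectation of the right side integrates to at most $MN\sigma^2t_i$ over the chosen rectangle. This rectangle has area at most $\sigma t_i$. It therefore contains a point $(t,s)$ at which

$$E\operatorname{tr}C\tilde\Sigma^{-1}C^{\mathsf T}\ge(\eta-4\sigma)MN.$$

At this point take $F=C\tilde\Sigma^{-1}$. Since $\tilde\Sigma^{-2}\preceq\Sigma_S^{-1}$, we have $\|F\|^2\le\operatorname{tr}\Sigma_X$. Since $\Sigma_S\preceq\tilde\Sigma$,

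$$E\big[\|X'-FS'\|^2\,\big|\,U\big]\le\operatorname{tr}\Sigma_X-\operatorname{tr}C\tilde\Sigma^{-1}C^{\mathsf T}.$$

Taking expectations proves the lemma. ∎

### D. Proof of Lemma 3

Let $X'=X-E[X\mid U]$ and $K=\frac12E[\operatorname{vec}(X')\operatorname{vec}(X')^*\mid U]$. Then $E\operatorname{tr}K\le MT$ and $E\operatorname{tr}\Pi K\ge\eta MT$. Write $\tau=\frac1TE\operatorname{tr}$, with the expectation including $u$. Circularly symmetric Gaussian vectors maximize entropy, so the average information is at most

$$\log(1+\rho)+\tau(\log\Lambda),\qquad\Lambda=\frac{I+\rho K(u)}{1+\rho}.$$

Adding a multiple of the identity to $K$, we may assume $\tau(\Lambda)=1$. Replacing $\Pi$ by the identity with a suitable independent probability, we may assume $E\operatorname{rank}\Pi=pMT$.

Define $\Theta=\Pi(u)-\frac M{M+1}\bar\Pi$. By (8), $E_u\operatorname{tr}\Theta P(u)=\frac{\operatorname{tr}\Pi P}{M(M+1)}$ for every $P$. Taking $P=I$, $K$ and $\Pi$ gives

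$$\tau(\Theta)=\frac p{M+1},\qquad\tau(\Theta K(u))\ge\frac\eta{M+1},\qquad\tau(\Theta^2)=\frac p{M+1}-\frac{M\,\tau(\bar\Pi^2)}{(M+1)^2}.$$

We also have $\tau(\bar\Pi^2)\ge p^2$, $0\preceq\Pi(u)\preceq I$ and $\Pi(u)\preceq M\bar\Pi$. Put $\Theta_0=\Theta-\frac p{M+1}I$ and $z=\rho(\eta-p)/(1+\rho)$. Then $\tau(\Theta_0)=0$, and

$$\tau(\Theta_0\Lambda)\ge\frac z{M+1},\qquad\tau(\Theta_0^2)\le v:=\frac{p(1-p)}{M+1},\qquad\Theta_0\preceq bI,\quad b:=\frac{M-p}{M+1}.$$

For $0<\lambda<1/b$, the matrix $\Psi=I-\lambda\Theta_0$ is positive definite, and $\log\det\Psi\Lambda\le\operatorname{tr}\Psi\Lambda-T$. As in the proof of Bennett's inequality, we use that

$$\frac{-\log(1-y)-y}{y^2}=\int_0^1\frac{w\,dw}{1-wy}$$

is increasing for $y<1$. This yields

$$\tau(\log\Lambda)\le-\frac{\lambda z}{M+1}-\tau(\log\Psi)\le-\frac{\lambda z}{M+1}+\frac v{b^2}\big[-\log(1-\lambda b)-\lambda b\big].$$

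For $\lambda b=\kappa z/(1+\kappa z)$, the right side equals $-g_p(z)$. ∎

### E. Proof of Lemma 4

Suppose that a linear scheme is lossless at $\rho$, and let $u$ be uniform. Put $Q=\rho G(I+\rho G)^{-1}$, so that $D_k=1-Q_{kk}$. List the nonzero eigenvalues of $G$, padded with zeros, as $\lambda_1,\dots,\lambda_N$. The function $-\log(1-q)-q^2/2$ is convex, and the diagonal of $Q$ is majorized by its spectrum. Hence

$$NR_j\le E\sum_{l=1}^N\log(1+\rho\lambda_l)-\frac12E\Big[\|Q\|^2-\sum_kQ_{kk}^2\Big].$$

Since $E\sum_l\lambda_l\le N$, losslessness and strict concavity imply

$$E\sum_l|\lambda_l-1|=o(N),\qquad E\Big[\|Q\|^2-\sum_kQ_{kk}^2\Big]=o(N).$$

Let $P$ be the spectral projection of $G$ for the eigenvalues above $1/2$. By the first relation, $E\|G-P\|_1$ and $E\|Q-\frac\rho{1+\rho}P\|_1$ are $o(N)$. By the second, $E\sum_kP_{kk}(1-P_{kk})=o(N)$. It follows that

$$E\sum_k\operatorname{dist}(G_{kk},\{0,1\})=o(N).\tag{19}$$

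Given $\omega$, the entry $G_{kk}=\|F_ku\|^2$ is a nonnegative Hermitian form in $u$, with mean $e_k=\|F_k\|^2/M$. We claim that there is $c_M>0$ such that

$$E_u\operatorname{dist}(G_{kk},\{0,1\})\ge c_Me_k\quad\text{whenever }e_k\le3/4.$$

If $e_k\le1/(2M)$, then $G_{kk}\le1/2$ and the left side equals $e_k$. The nonnegative forms with mean in $[1/(2M),3/4]$ make up a compact set, on which the left side is continuous. It does not vanish there, because a continuous $\{0,1\}$-valued function on the sphere is constant. This proves the claim.

By (19), the symbols with $e_k\le3/4$ contribute $o(N)$ to $E\sum_ke_k=N-o(N)$. The expected number of the other symbols is at most $4N/3$. Let $\Pi$ project onto the complex span of their matrices $F_k$. Lemma 3 applies with $U=\omega$, $p=8/(3M)<1$ and $\eta=1-o(1)$. It bounds the rate away from $\log(1+\rho)$, a contradiction. ∎

### F. Proof of Lemma 5

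After Alamouti combining, each real symbol sees the channel

$$y=\sqrt{\rho\Gamma}\,A+\sqrt{\rho(1-\alpha-\nu)\Gamma'}\;\zeta+z .$$

Given the beams, $\zeta$ is a standard Gaussian determined by $\Xi$, and $z$ is standard Gaussian noise. By Proposition 2, these variables have exactly their prescribed joint law. The linear estimate of $S$ from $y$, together with Jensen's inequality over the rest of $\omega$, gives the rate $R_{\rm a}$.

We have $\operatorname{Var}(S_k\mid\mathsf C)=d$. Counting the beams as part of the output, the informations per channel use under the prescribed law are

$$\tfrac1TI(\mathsf C;S)=\log\tfrac1d,\qquad\tfrac1TI(\mathsf C;Y)=J(\rho)-E\log(1+\rho\mu^2d\,\Gamma).$$

If $R_{\rm d}<J$, the second exceeds the first. By Proposition 2 and the law of large numbers, $\mathsf C$ is then recovered with probability tending to one.

Given $\mathsf C$, the linear estimate of $S_k$ has error $1/w_k$, where $w_k=1/d+\rho\mu^2\Gamma$ is bounded and determined by the beams. Use the decoded word in this estimate, and clip the result to $[-a,a]$. Decoding errors then contribute an amount that vanishes as $T\to\infty$, and clipping contributes an amount that vanishes as $a\to\infty$. The conditional mean does at least as well, so $E[w_kD_k]\le1+o(1)$, uniformly in $k$. Finally, $\log(1/D_k)\ge\log w_k+1-w_kD_k$ gives the rate $R_{\rm d}$. ∎

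## References

[1] S. M. Alamouti, "A simple transmit diversity technique for wireless communications," *IEEE J. Sel. Areas Commun.*, 1998.

[2] A. Narula, M. D. Trott and G. W. Wornell, "Performance limits of coded diversity methods for transmitter antenna arrays," *IEEE Trans. Inf. Theory*, 1999.

[3] E. Domanovitz and U. Erez, "On the performance limits of scalar coding over MISO channels," arXiv:1305.2592, 2013.

[4] S. X. Wu, W.-K. Ma and A. M.-C. So, "Physical-layer multicasting by stochastic transmit beamforming and Alamouti space-time coding," arXiv:1305.2123, 2013.

[5] V. Tarokh, H. Jafarkhani and A. R. Calderbank, "Space-time block codes from orthogonal designs," *IEEE Trans. Inf. Theory*, 1999.

[6] X.-B. Liang, "Orthogonal designs with maximal rates," *IEEE Trans. Inf. Theory*, 2003.

[7] H. Wang and X.-G. Xia, "Upper bounds of rates of complex orthogonal space-time block codes," *IEEE Trans. Inf. Theory*, 2003.

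[8] A. Lapidoth and S. Shamai, "Fading channels: How perfect need 'perfect side information' be?" *IEEE Trans. Inf. Theory*, 2002.

[9] U. Erez, G. W. Wornell and M. D. Trott, "Rateless space-time coding," in *Proc. IEEE ISIT*, 2005.

[10] D. Guo, S. Shamai and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, 2005.

[11] R. S. Liptser and A. N. Shiryaev, *Statistics of Random Processes I*, 2nd ed., Springer, 2001.

[12] C. T. Li and V. Anantharam, "A unified framework for one-shot achievability via the Poisson matching lemma," arXiv:1812.03616.

[13] L. Ozarow, "On a source-coding problem with two channels and three receivers," *Bell Syst. Tech. J.*, 1980.

[14] Z. Reznic, M. Feder and R. Zamir, "Distortion bounds for broadcasting with bandwidth expansion," *IEEE Trans. Inf. Theory*, 2006.

[15] R. Eldan, "Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation," *Probab. Theory Relat. Fields*, 2020.

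[16] A. El Alaoui and A. Montanari, "An information-theoretic view of stochastic localization," *IEEE Trans. Inf. Theory*, 2022.

[17] T. J. Goblick, "Theoretical limitations on the transmission of data from analog sources," *IEEE Trans. Inf. Theory*, 1965.

[18] M. P. Wilson, K. Narayanan and G. Caire, "Joint source channel coding with side information using hybrid digital analog codes," *IEEE Trans. Inf. Theory*, 2010.

[19] P. Minero, S. H. Lim and Y.-H. Kim, "A unified approach to hybrid coding," *IEEE Trans. Inf. Theory*, 2015.

[20] E. Erkip and T. M. Cover, "The efficiency of investment information," *IEEE Trans. Inf. Theory*, 1998.
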